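\documentclass[11pt]{amsart}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\calclayout

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{assu}[theo]{Assumption}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title[Convex Tests in Hilbert Spaces]{Convex Tests with Brownian Limits in Hilbert Spaces Keep Their Scalar Level up to a Cubic Term}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract} Fully functional tests for time series have limit laws that depend on an unknown long run covariance operator, and they are often calibrated by bootstrap. We study when the critical values for real valued data can be used instead. Let the limit be a centered Gaussian process whose covariance is the product of a scalar covariance function and an operator of trace one, such as a normalized Brownian motion in a Hilbert space. Let the acceptance region be closed and convex in the inner products of the process. If the test has level $\alpha$ in the scalar case, then its size is at most $\min\{3.152\,\alpha,\ \alpha+K\alpha^3\}$ for every operator, with a universal constant $K$ that we do not evaluate. The size can exceed $\alpha$, and the exponent $3$ is optimal. For operators of effective rank at least $r$, the size is $O(\alpha^s)$ for every $s<r$, uniformly over these tests. Under an invariance principle, we obtain a changepoint test for covariance operators that has a guaranteed asymptotic level and needs no projection, block length or sample splitting.
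\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

\subsection{Literature overview}

Many tests for functional time series arise from a test for real valued data by replacing absolute values with Hilbert space norms. For changes in the mean, such fully functional tests were studied by Sharipov et al. \cite{stw} and Aue et al. \cite{aue}, and weighted versions by Kirch et al. \cite{kirch}. Their limit laws involve all eigenvalues of a long run covariance operator. Sharipov and Wendler \cite{sw} showed that the nonoverlapping block bootstrap reproduces these laws for tests on covariance operators. Other resampling schemes for second order statistics are due to Pilavakis et al. \cite{pilavakis} and Rademacher et al. \cite{rademacher}. These methods need tuning. In the simulations of \cite{sw} with 50 autoregressive curves, the size of a nominal 5\% cross covariance test ranges from 6.4\% to 9.8\%, depending on the block length.

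For real valued data, self-normalization avoids such choices, see the changepoint test of Shao and Zhang \cite{shaozhang}. In a Hilbert space, a scalar normalizer removes the trace of the operator from the limit, but not the ratios of its eigenvalues. Pivotal limits have been recovered by projecting on principal components (Zhang and Shao \cite{zhang2015}), by passing to relevant hypotheses (Dette et al. \cite{dette}), and by splitting the sample (Zhang and Shao \cite{zhang2026}).

One might instead keep the fully functional statistic and use the scalar critical value, hoping that operators of rank one are least favourable. Geisser and Greenhouse \cite{gg} proposed this for the $F$-test, based on a moment approximation. Sz\'ekely and Bakirov \cite{sb} proved that $\chi^2_1$ has the largest upper $\alpha$-quantile among nonnegative quadratic forms of mean one in centered Gaussian variables, provided that $\alpha\leq 0.215$. This is used for distance covariance in \cite{srb}. Further comparisons were obtained by Roosta-Khorasani and Sz\'ekely \cite{roosta}, Yu \cite{yu} and Hallman \cite{hallman}. These results concern a single quadratic form. A self-normalized changepoint test involves infinitely many indefinite forms at once, and we know of no published comparison that applies to it.

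We treat all tests whose acceptance region is convex in the inner products of the limit process. In this generality, rank one turns out not to be least favourable, but the failure is of third order. A test of scalar level $\alpha$ has size at most $\alpha+O(\alpha^3)$, uniformly over tests and operators, and this order is attained up to a logarithmic factor. We also find the best constant by which a scalar $p$-value can be multiplied to be valid at all levels, and the best exponent of $\alpha$ for a given effective rank. The remainder of this section fixes the notation. Section \ref{sec2} contains the theorems, Section \ref{sec3} applies them to covariance operators, and Section \ref{sec4} contains the proofs.

\subsection{Gram kernels}

Let $T$ be a compact metric space and let $Z,Z_1,Z_2,\ldots$ be independent copies of a centered real Gaussian process on $T$ with continuous paths. For $x,y\in C(T)$, define $x\otimes y\in C(T^2)$ by $(x\otimes y)(s,t)=x(s)y(t)$. By \emph{weights} we mean a sequence $\lambda_1\geq\lambda_2\geq\ldots\geq0$ with sum one. We put
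\begin{equation*}
\Gamma_\lambda:=\sum_{i=1}^\infty\lambda_i\,Z_i\otimes Z_i .
\end{equation*}
The series converges almost surely in $C(T^2)$, because $E\|Z\|_\infty^2<\infty$.

If $(e_i)$ is an orthonormal sequence in a Hilbert space and $\mathbf Z=\sum_i\sqrt{\lambda_i}Z_ie_i$, then $\Gamma_\lambda(s,t)=\langle\mathbf Z(s),\mathbf Z(t)\rangle$. We call this the \emph{Gram kernel} of $\mathbf Z$. In particular, the Gram kernel of a Brownian motion with covariance operator $C_\infty\neq0$ is distributed as $\tr(C_\infty)\Gamma_\lambda$, where $Z$ is a standard Brownian motion and $\lambda$ consists of the eigenvalues of $C_\infty/\tr(C_\infty)$. The number $1/\lambda_1$ is the \emph{effective rank}. For real valued data, $\lambda=(1,0,\ldots)$ and $\Gamma_\lambda=Z_1\otimes Z_1$.

\subsection{Convex tests}

A \emph{convex test} accepts if the Gram kernel lies in a closed convex set $\cA\subset C(T^2)$. Its size is
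\begin{equation*}
p(\lambda):=P(\Gamma_\lambda\notin\cA).
\end{equation*}
It has \emph{scalar level} $\alpha\in[0,1]$ if $P(Z\otimes Z\notin\cA)\leq\alpha$.

We call a function $S$ from the continuous positive semidefinite kernels to $[0,\infty]$ a \emph{convex statistic} if all sets $\{S\leq q\}$ are closed and convex. The quantity $\|\mathbf Z(t)-t\mathbf Z(1)\|^2$ is linear in the Gram kernel. Hence CUSUM statistics of supremum or integral type, with any weight function, are convex, and so are moving sum and multiscale statistics. Suprema of ratios $\sup_\iota A_\iota/D_\iota$ of nonnegative continuous linear functionals are convex as well (we set $0/0=0$), because their sublevel sets are given by the inequalities $A_\iota\leq qD_\iota$. Statistics with a supremum in the denominator are in general not covered.

\subsection{Dependence conditions}

Let $(X_i)_{i\in\Z}$ be a stationary sequence in a separable Hilbert space $H$ with covariance operator $V_X$. Let $\hat V_j$ be the empirical covariance operator of $X_1,\ldots,X_j$. We denote by $W_n$ the process on $[0,1]$ that linearly interpolates
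\begin{equation*}
W_n(0)=0,\qquad W_n(j/n)=\frac{j}{\sqrt n}\big(\hat V_j-V_X\big),\quad j=1,\ldots,n.
\end{equation*}
It takes values in the Hilbert space of Hilbert-Schmidt operators. Dependence enters only through the following condition.

\begin{assu}\label{assuIP} The process $W_n$ converges weakly, in the uniform norm, to a Brownian motion $W$ with covariance operator $C_\infty\neq0$.
\end{assu}

By Theorem 2.2 of \cite{sw}, the convergence holds if $(X_i)$ is $L_2$-near epoch dependent on an absolutely regular sequence and, for some $\delta>0$,
\begin{equation*}
E\|X_0\|^{8+\delta}<\infty,\qquad \sum_m m^2a_m^{\delta/(12+2\delta)}<\infty,\qquad \sum_m m^2\beta_m^{\delta/(8+\delta)}<\infty,
\end{equation*}
where $a_m$ are the approximation constants and $\beta_m$ the mixing coefficients.

\section{Main results}\label{sec2}

\subsection{Comparison theorems}

For $m$ nonzero weights, convexity and independence give only $p(\lambda)\leq1-(1-\alpha)^m$, which is useless in infinite dimension. The following bounds do not depend on the dimension, and their constants do not depend on $T$, $Z$ or $\cA$. Put
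\begin{equation*}
\kappa:=P(\chi_1^2>1)=0.3173\ldots,\qquad\text{so that}\quad 1/\kappa<3.152 .
\end{equation*}

\begin{theo}\label{theoMain} There are universal constants $K_1,K_2$ such that for every convex test of scalar level $\alpha$ and all weights $\lambda$
\begin{enumerate}
\item $p(\lambda)\leq\alpha/\kappa$,
\item $p(\lambda)\leq\alpha+K_1\alpha^3$,
\item $p(\lambda)\leq\alpha$, provided that $\lambda_2\geq K_2\alpha^2$.
\end{enumerate}
\end{theo}

By (3), each fixed operator has a threshold below which scalar critical values are valid for all convex tests. Our proof gives no useful numerical values for $K_1$ and $K_2$, so at conventional levels the numerical guarantee is (1). No constant smaller than $1/\kappa$ works for all $\alpha$. To see this, let $T$ be a single point, $Z$ standard normal and $\cA=(-\infty,x]$ with $x<1$. For $m$ equal weights, $p(\lambda)\to1$ as $m\to\infty$, while $P(Z^2>x)\to\kappa$ as $x\uparrow1$.

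Away from rank one, the size is of smaller order than $\alpha$.

\begin{theo}\label{theoRank} For $1\leq s<r$ there is a constant $K(r,s)$ such that for every convex test of scalar level $\alpha$ and all weights with $\lambda_1\leq1/r$
\begin{equation*}
p(\lambda)\leq K(r,s)\,\alpha^s .
\end{equation*}
\end{theo}

No exponent larger than $r$ is possible: in the example above, $p(\lambda)\geq P(\lambda_1Z^2>x)=\alpha^{1/\lambda_1+o(1)}$ as $x\to\infty$, where $\alpha=P(Z^2>x)$. For finite $T$ and equal weights, the theorem is a statement about Wishart matrices. If a closed convex set misses $ZZ^\top$ with probability $\alpha$, then it misses the average of $m$ independent copies with probability at most $\alpha^{m-o(1)}$ as $\alpha\to0$, whatever the size of the matrices.

The next result shows that the exponents in parts (2) and (3) of Theorem \ref{theoMain} are optimal, even for scale invariant tests.

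\begin{theo}\label{theoLower} Let $Z$ be a standard Brownian motion on $[0,1]$. There is a constant $c>0$ with the following property. For every sufficiently small $\alpha>0$ there are a closed convex cone $\cA$ of scalar level $\alpha$ and weights $\lambda=(\lambda_1,\lambda_2,0,\ldots)$ such that
\begin{equation*}
p(\lambda)\geq\alpha+\frac{c\,\alpha^3}{\log^5(1/\alpha)}\qquad\text{and}\qquad\lambda_2\geq\frac{c\,\alpha^2}{\log^8(1/\alpha)}.
\end{equation*}
\end{theo}

The third power has a geometric origin. Rotating $(Z_1,Z_2)$ moves $Z_1\otimes Z_1$ along a circle, and a small second weight $\varepsilon$ shrinks this circle. Short arcs outside of $\cA$ then become shorter, which lowers the size by at least a multiple of $\varepsilon\alpha$. Arcs longer than a half circle grow. Since antipodal points are independent, such arcs are rare, and they add at most a multiple of $\sqrt\varepsilon\,\alpha^2$. The two effects balance at $\varepsilon=\alpha^2$.

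\subsection{Validity of scalar critical values}

Let $\Gamma_n$ and $\Gamma_W$ be the Gram kernels of $W_n$ and $W$, let $\tau=\tr(C_\infty)$, and let $B$ be a standard real Brownian motion.

\begin{theo}\label{theoTS} Let Assumption \ref{assuIP} hold and let $\hat\tau_n>0$ converge to $\tau$ in probability. Let $S$ be a convex statistic that is almost surely continuous at $\Gamma_W/\tau$, and let $q>0$ satisfy $P(S(B\otimes B)\geq q)\leq\alpha$. Then
\begin{equation*}
\limsup_{n\to\infty}P\big(S(\Gamma_n/\hat\tau_n)\geq q\big)\leq\min\big\{\alpha/\kappa,\ \alpha+K_1\alpha^3\big\}.
\end{equation*}
The left side is at most $\alpha$ if the second eigenvalue of $C_\infty$ exceeds $K_2\alpha^2\tau$. If $S$ is scale invariant, no estimator of $\tau$ is needed.
\end{theo}

The proof does not use the form of $W_n$. So the theorem holds for every Hilbert space valued process that satisfies Assumption \ref{assuIP}, for example for partial sums of the curves or of their kernel embeddings. The resulting tests can be conservative, and Theorem \ref{theoRank} shows that this is pronounced for small levels and large effective rank. The bootstrap of \cite{sw} estimates the limit law itself, but requires a block length.

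\section{Applications}\label{sec3}

For a continuous Hilbert space valued path $w$ and a finite set $I\subset[0,1]$, let $\pi_Iw$ be the linear interpolation of $w$ at the points of $I\cup\{0,1\}$, and put
\begin{equation*}
D_I(w):=\int_0^1\|w(t)-\pi_Iw(t)\|^2dt .
\end{equation*}
This is a linear functional of the Gram kernel of $w$, with norm at most $4$. For fixed $w$ it is continuous in the knots. A nonzero Brownian motion is almost surely not piecewise linear, so by compactness
\begin{equation}\label{eqD}
\inf_{|I|\leq2}D_I(W)>0\quad\text{almost surely}.
\end{equation}
The numerators below are also uniformly bounded linear functionals of the Gram kernel. Hence both statistics are convex, scale invariant and, by \eqref{eqD}, almost surely continuous at the limit.

\subsection{Cross covariance operator}

Consider a joint series $(X_i,Y_i)$ and the hypothesis that its cross covariance operator vanishes. Under this hypothesis, the cross covariance block $W_n^{XY}$ of $W_n$ is computable from the data. To search for correlation during an unknown period, one can use
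\begin{equation*}
\sup_{0\leq s<t\leq1}\frac{\|W_n^{XY}(t)-W_n^{XY}(s)\|_{\operatorname{HS}}^2}{D_{\{s,t\}}(W_n^{XY})}.
\end{equation*}
If $W_n^{XY}$ satisfies Assumption \ref{assuIP}, Theorem \ref{theoTS} applies. The critical values have to be simulated only once, from a real Brownian motion.

\subsection{Change of covariance operator}

The fully functional version of the statistic of Shao and Zhang \cite{shaozhang} is
\begin{equation*}
SN_n:=\sup_{0<t<1}\frac{\|W_n(t)-tW_n(1)\|_{\operatorname{HS}}^2}{D_{\{t\}}(W_n)}.
\end{equation*}
Adding a linear drift to $W_n$ does not change it. So it can be computed from the process $U_n$ that interpolates $j\hat V_j/\sqrt n$, without knowledge of $V_X$. Let $SN$ be the same functional of $B$. Its quantiles are tabulated in \cite{shaozhang}.

\begin{cor}\label{corSN} Let $0<q<\infty$ satisfy $P(SN\geq q)\leq\kappa\alpha$.
\begin{enumerate}
\item Under Assumption \ref{assuIP}, $\limsup_nP(SN_n\geq q)\leq\alpha$.
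\item Suppose that there are $t_n\in(0,1)$ and operators $V,\Delta_n$ such that
\begin{equation*}
\sup_{t\in[0,1]}\big\|U_n(t)-\sqrt n\big(tV+(t-t_n)_+\Delta_n\big)\big\|_{\operatorname{HS}}=O_P(1)
\end{equation*}
and $\sqrt n\,t_n(1-t_n)\|\Delta_n\|_{\operatorname{HS}}\to\infty$. Then $P(SN_n\geq q)\to1$.
\end{enumerate}
\end{cor}

For instance, the scalar 1\% critical value gives an asymptotic size below 3.2\% for every $C_\infty\neq0$.

\section{Proofs}\label{sec4}

\subsection{Auxiliary results}

It suffices to prove Theorems \ref{theoMain} and \ref{theoRank} for finitely many positive weights $\lambda_1,\ldots,\lambda_m$. Indeed, let $\lambda^{(m)}$ consist of the first $m$ weights, divided by their sum. Then $\Gamma_{\lambda^{(m)}}\to\Gamma_\lambda$ almost surely. As the complement of $\cA$ is open, $p(\lambda)\leq\liminf_mp(\lambda^{(m)})$. The second weight does not decrease under this operation, and in Theorem \ref{theoRank} we can replace $r$ by $(r+s)/2$.

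We write $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)$. For $u\in\R^m$ and a symmetric $m\times m$ matrix $M$, put
\begin{equation*}
Z_u:=\sum_iu_iZ_i,\qquad\Gamma(M):=\sum_{i,j}M_{ij}Z_i\otimes Z_j .
\end{equation*}
Thus $\Gamma(\Lambda)=\Gamma_\lambda$ and $\Gamma(uu^\top)=Z_u\otimes Z_u$. The scalar rejection region $\cR:=\{x:x\otimes x\notin\cA\}$ is open and satisfies $\cR=-\cR$. For every unit vector $u$ we have $P(Z_u\in\cR)=P(Z\in\cR)\leq\alpha$.

\begin{lem}\label{lemGauss} Let $a=P(Z\in\cR)$ and let $u,v,u_1,\ldots,u_k$ be unit vectors.
\begin{enumerate}
\item $P(Z_u\in\cR,\ Z_v\in\cR)\leq a^2+a\langle u,v\rangle^2$.
\item If $c_j>0$ and $\sum_jc_ju_ju_j^\top\leq I$, then $P(Z_{u_j}\in\cR\text{ for all }j)\leq a^{\sum_jc_j}$.
\end{enumerate}
\end{lem}

\begin{proof} Approximating $\cR$ in measure by symmetric cylinder sets, we may assume that $Z$ is finite dimensional. Let $w_l$ be the squared norm of the Hermite component of degree $l$ of the indicator of $\cR$. The probability in (1) equals $\sum_lw_l\langle u,v\rangle^l$. Here $w_0=a^2$, $\sum_lw_l=a$, and $w_l=0$ for odd $l$ by symmetry. This gives (1).

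For (2) we use the Gaussian Brascamp-Lieb inequality in the form of \cite[Theorem 1]{cdp}. If $Y_1,\ldots,Y_k$ are centered and jointly Gaussian vectors whose joint covariance matrix is at most $\operatorname{diag}(p_j\operatorname{Cov}(Y_j))$, then $E\prod_jf_j(Y_j)\leq\prod_j(Ef_j(Y_j)^{p_j})^{1/p_j}$ for all measurable $f_j\geq0$. The assumption in (2) is equivalent to $(\langle u_i,u_j\rangle)_{i,j}\leq\operatorname{diag}(1/c_j)$, so we can take $Y_j=Z_{u_j}$ and $p_j=1/c_j$.
\end{proof}

For nonnegative coefficients, the next lemma is a statement of the type studied in \cite{sb}, where unimodality is also the main tool. For indefinite forms, He et al. \cite{he} proved such a bound with a smaller constant. They used it to pass from a matrix to a random vector with that covariance, and we borrow this idea from the theory of semidefinite relaxation.

\begin{lem}\label{lemKappa} Let $G_1,\ldots,G_m$ be independent copies of $G\sim\chi_1^2/2$ and let $\xi=b_0+\sum_{j=1}^mb_jG_j$ with real coefficients. If $E\xi>0$, then $P(\xi>0)\geq\kappa$.
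\end{lem}

\begin{proof} We may assume that $\xi$ is not constant, so that it has a continuous law. By adding an independent term $\eta G$ and letting $\eta\downarrow0$, we may also assume that $b:=\max_{j\geq1}b_j>0$. Finally, we may assume that $P(\xi\leq0)>0$. Write $\xi=R+bG$ with independent summands. The distribution function $F_G$ is concave on $[0,\infty)$, and $F_G(1/2)=1-\kappa$. If $R\leq0$ almost surely, Jensen's inequality and $ER>-b/2$ give $P(\xi\leq0)=EF_G(-R/b)\leq1-\kappa$.

Otherwise $0<P(R\leq0)<1$, and $R$ has a density. Write $1-\sqrt{1-x}=\sum_{l\geq1}d_lx^l$, where $d_l>0$ and $\sum_ld_l=1$. Let $E_l$ be independent of $R$ and gamma distributed with shape $l$ and scale one. For $v\geq b$, define the finite signed measure
\begin{equation*}
\nu_v:=\sqrt{v/b}\,\Big(P_R-\sum_{l\geq1}d_l(1-b/v)^lP_{R+bE_l}\Big),
\end{equation*}
where $P_Y$ denotes the law of $Y$. It has a density and a finite first absolute moment. Its Fourier transform is $Ee^{itR}(1-ivt)^{1/2}(1-ibt)^{-1/2}$. Therefore
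\begin{equation}\label{eqDeconv}
\nu_v(\R)=1\qquad\text{and}\qquad\nu_v*P_{vG}=P_\xi .
\end{equation}
The number $\nu_v((-\infty,0])$ is continuous in $v$ and less than one at $v=b$. It is at least $\sqrt{v/b}\,(P(R\leq0)-P(R+bE_1\leq0))$, which tends to infinity. So we can fix $v>b$ such that $\nu=\nu_v$ satisfies $\nu((-\infty,0])=1$ and $\nu((0,\infty))=0$.

Let $G'$ be a further independent copy of $G$. Since $G+G'$ is standard exponential, \eqref{eqDeconv} shows that $\xi+vG'$ has the continuous density
\begin{equation*}
f(x)=v^{-1}e^{-x/v}N(x),\qquad N(x):=\int_{-\infty}^xe^{y/v}\nu(dy).
\end{equation*}
For $0<t<1/v$, the function $e^{tx}f(x)$ is proportional to the density of $b_0+\sum_j\frac{b_j}{1-tb_j}G_j+\frac{v}{1-tv}G'$. This law is self-decomposable, and self-decomposable laws are unimodal (Yamazato \cite{yamazato}). Letting $t\uparrow1/v$, we see that $N$ is quasi-concave. Hence there is $x_0\in[-\infty,\infty]$ such that $\nu\geq0$ to the left of $x_0$ and $\nu\leq0$ to the right of it.

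If $x_0\notin(0,\infty)$, then $\nu$ vanishes on $(0,\infty)$, and $f$ is a multiple of $e^{-x/v}$ there. As $t\uparrow1/v$, the expectation $Ee^{t(\xi+vG')}$ would then be bounded or of order $(1-tv)^{-1}$. But it is of order $(1-tv)^{-1/2}$, because $v>b$. So $0<x_0<\infty$, and the restriction of $\nu$ to $(-\infty,0]$ is a probability measure. Moreover,
\begin{equation*}
\int_0^\infty y\,\nu(dy)=\int_0^\infty(y-x_0)\,\nu(dy)\leq0,\qquad\int_\R y\,\nu(dy)=E\xi-\frac v2>-\frac v2 .
\end{equation*}
Thus $\int_{-\infty}^0(-y)\,\nu(dy)<v/2$. By \eqref{eqDeconv} and Jensen's inequality,
\begin{equation*}
P(\xi\leq0)=\int_{-\infty}^0F_G(-y/v)\,\nu(dy)\leq F_G(1/2)=1-\kappa.\qedhere
\end{equation*}
\end{proof}

\begin{lem}\label{lemSep} For every outcome with $\Gamma_\lambda\notin\cA$, there is a symmetric matrix $Q$ with $\tr(Q\Lambda)>0$ such that $\Gamma(M)\notin\cA$ whenever $\tr M=1$ and $\tr(QM)>0$. In particular, $y^\top Qy>0$ implies $Z_{y/|y|}\in\cR$.
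\end{lem}

\begin{proof} By the Hahn-Banach theorem, there are a continuous linear functional $\ell$ and a number $c$ with $\ell(\Gamma_\lambda)>c$ and $\ell\leq c$ on $\cA$. Define $Q$ by $\tr(QM)=\ell(\Gamma(M))-c\tr M$.
\end{proof}

We will use $Q$ only for one outcome at a time, so it need not be measurable.

Next we turn to the geometry of the circle. Fix $0<\varepsilon\leq1/4$ and put $\rho=1-2\varepsilon$. Let $F$ be a random closed subset of the unit circle in $\mathbb C$ with rotation invariant law. Its \emph{gaps} are the components of its complement in the circle. We write $\theta\in(0,\pi]$ for half the length of a gap. If $F$ is empty, there is one gap, with $\theta=\pi$. Define a measure $\mu$ on $(0,\pi]$ and a function $h$ by
\begin{equation*}
\int f\,d\mu:=\frac1\pi E\sum_{\text{gaps}}f(\theta),\qquad h(\theta):=\arccos\Big(\max\Big\{-1,\min\Big\{1,\frac{\cos\theta}\rho\Big\}\Big\}\Big).
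\end{equation*}

\begin{lem}\label{lemCircle} For $0\leq t\leq\pi/2$ we have
\begin{enumerate}
\item $P(1\notin F)=\int\theta\,d\mu$ and $P(\rho\notin\conv F)=\int h\,d\mu$,
\item $P(1\in F,\ \rho\notin\conv F)\leq\int(h(\theta)-\theta)_+\,d\mu$,
\item $\int(\theta-t)_+\,d\mu\leq P(1\notin F,\ e^{2it}\notin F)$.
\end{enumerate}
\end{lem}

\begin{proof} By invariance, we may multiply the points $1$, $\rho$ and $e^{2it}$ by $e^{i\varphi}$ and average over $\varphi$. So it suffices to compare the corresponding proportions of angles for a fixed set $F$. This is trivial if $F$ is empty. Otherwise $\conv F$ is the closed unit disc with one circular segment removed for each gap, and these segments are disjoint. For a gap with midpoint $e^{i\varphi_0}$, the segment is given by $\operatorname{Re}(we^{-i\varphi_0})>\cos\theta$. Up to endpoints, it contains $\rho e^{i\varphi}$ exactly when $|\varphi-\varphi_0|<h(\theta)$. This gives (1) and (2). The gap contains both $e^{i\varphi}$ and $e^{i(\varphi+2t)}$ for a set of angles of measure at least $2(\theta-t)_+$, which gives (3).
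\end{proof}

To connect this with two weights, put
\begin{equation*}
M(w):=\frac12\begin{pmatrix}1+\operatorname{Re}w&\operatorname{Im}w\\ \operatorname{Im}w&1-\operatorname{Re}w\end{pmatrix},\qquad u(\varphi):=\Big(\cos\frac\varphi2,\ \sin\frac\varphi2\Big)^\top .
\end{equation*}
The map $w\mapsto M(w)$ is affine and injective. It satisfies $M(e^{i\varphi})=u(\varphi)u(\varphi)^\top$ and $M(\rho)=\operatorname{diag}(1-\varepsilon,\varepsilon)$.

\begin{lem}\label{lemTwo} Let $a=P(Z\in\cR)$ and $\lambda=(1-\varepsilon,\varepsilon)$ with $0<\varepsilon\leq1/4$. Then
\begin{align}
P(Z_1\notin\cR,\ \Gamma_\lambda\notin\cA)&\leq4\sqrt\varepsilon\,a^2,\label{eqLossTwo}\\
p(\lambda)&\leq(1-\varepsilon/4)\,a+6\sqrt\varepsilon\,a^2.\label{eqTwo}
\end{align}
\end{lem}

\begin{proof} The set $F=\{e^{i\varphi}:Z_{u(\varphi)}\notin\cR\}$ is closed. Its law is rotation invariant, because the law of $(Z_1,Z_2)$ is. By convexity of $\cA$, the event $\Gamma_\lambda\notin\cA$ implies $\rho\notin\conv F$. Lemmas \ref{lemGauss} and \ref{lemCircle} give
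\begin{equation}\label{eqMoments}
\int\theta\,d\mu=a,\qquad\int\Big(\theta-\frac\pi3\Big)_+d\mu\leq a^2+\frac a4,\qquad\int\Big(\theta-\frac\pi2\Big)_+d\mu\leq a^2 .
\end{equation}

Let $\delta=\arccos\rho=2\arcsin\sqrt\varepsilon$, so that $\delta\leq\frac{2\pi}3\sqrt\varepsilon\leq\frac\pi3$. For $0\leq x\leq\pi/2$ we have $h(\frac\pi2\pm x)=\frac\pi2\pm(x+g(x))$, where
\begin{equation*}
g(x):=\arcsin\big(\min\{1,\rho^{-1}\sin x\}\big)-x .
\end{equation*}
On $[0,\frac\pi2-\delta]$ the function $g$ is convex, because $(g'(x)+1)^2=(1-\sin^2x)/(\rho^2-\sin^2x)$ is increasing. It satisfies $g(0)=0$, $g'(0)=\rho^{-1}-1\geq2\varepsilon$ and $g(\frac\pi2-\delta)=\delta$. For larger $x$, we have $g(x)=\frac\pi2-x$. Hence
\begin{equation*}
2\varepsilon\min\Big\{x,\frac\pi2-x\Big\}\leq g(x)\leq\frac{\delta x}{\pi/2-\delta}\leq4\sqrt\varepsilon\,x .
\end{equation*}
In particular $(h(\theta)-\theta)_+\leq4\sqrt\varepsilon(\theta-\frac\pi2)_+$, and \eqref{eqLossTwo} follows from Lemma \ref{lemCircle}(2) and \eqref{eqMoments}. Since $\min\{\theta,\pi-2\theta\}=\theta-3(\theta-\frac\pi3)_+$, the bounds on $g$ also give, for all $\theta\in(0,\pi]$,
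\begin{equation*}
h(\theta)\leq\theta-\varepsilon\Big(\theta-3\Big(\theta-\frac\pi3\Big)_+\Big)+4\sqrt\varepsilon\Big(\theta-\frac\pi2\Big)_+ .
\end{equation*}
Integrating and using \eqref{eqMoments}, we obtain $p(\lambda)\leq a-\varepsilon a/4+(3\varepsilon+4\sqrt\varepsilon)a^2$. This implies \eqref{eqTwo}.
\end{proof}

\begin{lem}\label{lemLoss} If $\lambda_1\geq49/50$, then $P(Z_1\notin\cR,\ \Gamma_\lambda\notin\cA)\leq8\alpha^2$.
\end{lem}

\begin{proof} For $m=1$ the event is empty. For $m\geq2$, let $y$ be a centered Gaussian vector with covariance $\operatorname{diag}(0,\lambda_2,\ldots,\lambda_m)$, independent of the $Z_i$. With $e_1=(1,0,\ldots,0)^\top$, put
\begin{equation*}
M_y:=\frac{\lambda_1e_1e_1^\top+yy^\top}{\lambda_1+|y|^2},\qquad\mathcal E:=\big\{|y|^2\leq\lambda_1/3,\ Z_1\notin\cR,\ \Gamma(M_y)\notin\cA\big\}.
\end{equation*}
Given $y$, the kernel $\Gamma(M_y)$ is built from the independent copies $Z_1$ and $Z_{y/|y|}$ of $Z$. The second weight is at most $1/4$ if $|y|^2\leq\lambda_1/3$. So \eqref{eqLossTwo} gives $P(\mathcal E)\leq2\alpha^2$.

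Now fix an outcome of the $Z_i$ with $Z_1\notin\cR$ and $\Gamma_\lambda\notin\cA$, and take $Q$ from Lemma \ref{lemSep}. The variable $\lambda_1Q_{11}+y^\top Qy$ has mean $\tr(Q\Lambda)>0$. By Lemma \ref{lemKappa}, it is positive with probability at least $\kappa$, and in that case $\Gamma(M_y)\notin\cA$. Markov's inequality gives $P(|y|^2>\lambda_1/3)\leq3/49$. So the conditional probability of $\mathcal E$ is at least $\kappa-3/49>1/4$, and Fubini's theorem finishes the proof.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{theoRank}] Let $Y$ be an $m\times k$ matrix with independent $N(0,\Lambda)$ columns $y_1,\ldots,y_k$, independent of the $Z_i$. We will choose $k$ depending only on $r$ and $s$. Define
\begin{equation*}
\mathcal E:=\big\{\tr(YY^\top)\geq s\,\|YY^\top\|_{\operatorname{op}}\big\}.
\end{equation*}
Both $E\|k^{-1}YY^\top-\Lambda\|_{\operatorname{HS}}^2$ and the variance of $k^{-1}\tr(YY^\top)$ are at most $2/k$. Also $\tr\Lambda=1$ and $\|\Lambda\|_{\operatorname{op}}\leq1/r<1/s$. So Chebyshev's inequality gives $P(\mathcal E)\geq15/16$ for all $k\geq k(r,s)$.

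On $\mathcal E$, apply Lemma \ref{lemGauss}(2) conditionally on $Y$, with $u_j=y_j/|y_j|$ and $c_j=|y_j|^2/\|YY^\top\|_{\operatorname{op}}$. Since $\sum_jc_j\geq s$, we get
\begin{equation}\label{eqUpper}
P\big(\mathcal E,\ Z_{u_j}\in\cR\text{ for all }j\big)\leq\alpha^s .
\end{equation}
We claim that for large $k$ there is $\gamma_k>0$, depending only on $k$, such that every symmetric $Q$ with $\tr(Q\Lambda)>0$ satisfies
\begin{equation}\label{eqClaim}
P\big(\mathcal E,\ y_j^\top Qy_j>0\text{ for all }j\big)\geq\gamma_k/4 .
\end{equation}
By Lemma \ref{lemSep} and Fubini's theorem, the left side of \eqref{eqUpper} is then at least $\gamma_kp(\lambda)/4$, and the theorem follows.

To prove the claim, let $N=Y^\top QY$. Its diagonal entries are independent and identically distributed, with mean $b=\tr(Q\Lambda)>0$, some variance $\sigma^2>0$ and fourth central moment at most $15\sigma^4$. By the Berry-Esseen theorem, $P(\tr N\geq kb+\sigma)\geq2/5$ once $k$ exceeds a universal constant. The other entries of $N$ have second moment $\sigma^2/2$, so $E\|N\|_{\operatorname{HS}}^2\leq k^2(b+\sigma)^2$. Hence $\|N\|_{\operatorname{HS}}\leq4k(b+\sigma)$ with probability at least $15/16$. It follows that
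\begin{equation}\label{eqTrace}
P\Big(\mathcal E,\ \tr N\geq\frac{\|N\|_{\operatorname{HS}}}{4k}>0\Big)\geq\frac25-\frac2{16}>\frac14 .
\end{equation}

Let $O$ be an independent Haar distributed orthogonal $k\times k$ matrix. For a fixed symmetric matrix $L$, let $\gamma(L)$ be the probability that all diagonal entries of $O^\top LO$ are positive. By the Schur-Horn theorem, $L$ is orthogonally similar to a matrix with constant diagonal. So $\gamma(L)>0$ if $\tr L>0$. By Fatou's lemma, $\gamma$ is lower semicontinuous. It therefore has a positive minimum $\gamma_k$ on the compact set $\{\|L\|_{\operatorname{HS}}=1,\ \tr L\geq1/(4k)\}$. The matrix $YO$ has the same law as $Y$. Replacing $Y$ by $YO$ leaves $\mathcal E$ unchanged and turns $N$ into $O^\top NO$. Thus \eqref{eqTrace} implies \eqref{eqClaim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoMain}] Let $y\sim N(0,\Lambda)$ be independent of the $Z_i$. For every outcome of the $Z_i$ with $\Gamma_\lambda\notin\cA$, Lemmas \ref{lemKappa} and \ref{lemSep} show that $Z_{y/|y|}\in\cR$ with conditional probability at least $\kappa$. Hence $\kappa p(\lambda)\leq P(Z_{y/|y|}\in\cR)\leq\alpha$, which is (1).

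For (2) and (3), first let $\lambda_1\leq49/50$. By Theorem \ref{theoRank} with $r=50/49$ and $s=1.01$, there is a universal $\alpha_0>0$ such that $p(\lambda)\leq\alpha$ for $\alpha\leq\alpha_0$. So both statements hold in this case if $K_1\geq\alpha_0^{-3}$ and $K_2\geq\alpha_0^{-2}$.

Now let $\lambda_1>49/50$. The case $m=1$ is trivial, so let $m\geq2$. We compare $\lambda$ with the weights $\lambda^+=(\lambda_1+\lambda_2,\lambda_3,\ldots,\lambda_m)$. Conditionally on $Z_3,\ldots,Z_m$, consider the closed convex set
\begin{equation*}
\cA':=\Big\{\Gamma:(\lambda_1+\lambda_2)\Gamma+\sum_{i\geq3}\lambda_iZ_i\otimes Z_i\in\cA\Big\}.
\end{equation*}
Let $a$ be the conditional probability of $\{Z_1\otimes Z_1\notin\cA'\}$, and let $b$ be the conditional probability of $\{Z_1\notin\cR,\ Z_1\otimes Z_1\notin\cA'\}$. Then $Ea=p(\lambda^+)$ and $a\leq\alpha+b$. Lemma \ref{lemLoss}, applied to $\lambda^+$, gives $Eb\leq8\alpha^2$. As $b\leq1$, we obtain $Ea^2\leq2\alpha^2+2Eb\leq18\alpha^2$. We apply \eqref{eqTwo} to $\cA'$ with $\varepsilon=\lambda_2/(\lambda_1+\lambda_2)$ and take expectations:
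\begin{equation*}
p(\lambda)\leq(1-\varepsilon/4)\,p(\lambda^+)+108\sqrt\varepsilon\,\alpha^2 .
\end{equation*}
Put $e(\lambda):=(p(\lambda)-\alpha)_+$. Since $\lambda_2\leq\varepsilon\leq\frac{50}{49}\lambda_2$, it follows that
\begin{equation}\label{eqMerge}
p(\lambda)-\alpha\leq e(\lambda^+)+110\sqrt{\lambda_2}\,\alpha^2-\lambda_2\alpha/4 .
\end{equation}

We iterate this as long as the remaining weight decays geometrically. Let $\lambda_{m+1}=0$ and $t_j=\sum_{i\geq j}\lambda_i$. Let $J\in\{2,\ldots,m+1\}$ be the first index with $\lambda_J\leq t_J/4$, and put $\lambda^*=(1-t_J,\lambda_J,\ldots,\lambda_m)$. Repeated use of \eqref{eqMerge} gives
\begin{equation}\label{eqSum}
e(\lambda)\leq e(\lambda^*)+\sum_{j=2}^{J-1}\big(110\sqrt{\lambda_j}\,\alpha^2-\lambda_j\alpha/4\big)_+ .
\end{equation}
A summand vanishes unless $\sqrt{\lambda_j}\leq440\alpha$. If there is such an index, let $j_0$ be the first. For $2\leq j<J$ we have $t_j<4\lambda_j$ and $t_{j+1}<\frac34t_j$. So $\lambda_j\leq4(\frac34)^{j-j_0}\lambda_{j_0}$ for $j_0\leq j<J$, and
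\begin{equation*}
\sum_{j=j_0}^{J-1}\sqrt{\lambda_j}\leq15\sqrt{\lambda_{j_0}}\leq6600\,\alpha .
\end{equation*}
The sum in \eqref{eqSum} is therefore at most $10^6\alpha^3$.

If $t_J=0$, then $e(\lambda^*)=0$. Otherwise $\Gamma_{\lambda^*}$ is a convex combination of $Z_1\otimes Z_1$ and a kernel with weights $(\lambda_J,\ldots,\lambda_m)/t_J$, all of which are at most $1/4$. If it lies outside of $\cA$, so does one of these two kernels. Theorem \ref{theoRank} yields $e(\lambda^*)\leq K(4,3)\alpha^3$. This proves (2).

Finally, applying (2) to $\lambda^+$ in \eqref{eqMerge} gives
\begin{equation*}
p(\lambda)-\alpha\leq K_1\alpha^3+110\sqrt{\lambda_2}\,\alpha^2-\lambda_2\alpha/4 .
\end{equation*}
The right side is at most zero if $\lambda_2\geq K_2\alpha^2$ with $K_2\geq\max\{8K_1,880^2\}$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoLower}] In this proof, $c$ and $K$ are positive universal constants that may change from line to line. We first construct a random subset of the circle and then realize it by convex cones. Let $q\geq2$ and put
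\begin{equation*}
a=e^{-q^2/2},\qquad\varepsilon=a^2q^{-16},\qquad\rho=1-2\varepsilon,\qquad\lambda=(1-\varepsilon,\varepsilon).
\end{equation*}
Let $\xi_1,\xi_2$ be standard normal variables and $\zeta_1,\zeta_2$ standard normal vectors in $\R^2=\mathbb C$, all independent. Define $\xi_u,\zeta_u$ in the same way as $Z_u$. Let $F$ be the complement of $U\cap U'$ in the circle, where
\begin{equation*}
U:=\{e^{i\varphi}:|\xi_{u(\varphi)}|>\sqrt\varepsilon\},\qquad U':=\{e^{i\varphi}:|\zeta_{u(\varphi)}|>q\}.
\end{equation*}
Then $\alpha':=P(1\notin F)=a\,P(|\xi_1|>\sqrt\varepsilon)$. By Lemma \ref{lemCircle},
\begin{equation}\label{eqExcess}
P(\rho\notin\conv F)-\alpha'=\int(h(\theta)-\theta)\,d\mu .
\end{equation}

Put $R_0=(\xi_1^2+\xi_2^2)^{1/2}$ and $R_{1,2}=|\zeta_1\mp i\zeta_2|/2$. These three variables are independent, and $P(R_j>x)=e^{-x^2}$ for $j=1,2$. There are angles $\varphi_0,\varphi_1$ with
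\begin{align*}
\xi_{u(\varphi)}^2&=R_0^2\cos^2\frac{\varphi-\varphi_0}2,\\
|\zeta_{u(\varphi)}|^2&=(R_1+R_2)^2\cos^2\frac{\varphi-\varphi_1}2+(R_1-R_2)^2\sin^2\frac{\varphi-\varphi_1}2 .
\end{align*}
The angle $\varphi_0$ is uniform and independent of $(R_0,\zeta_1,\zeta_2)$. Each of $U$ and $U'$ is empty, an open arc, or the whole circle.

Gaps with $\theta>\pi/2$ contribute nonnegative amounts to \eqref{eqExcess}. The event
\begin{equation*}
\{R_2<1/q,\ R_1>q+1/q,\ 1\leq R_0\leq2\}
\end{equation*}
has probability at least $cq^{-2}a^2$. On this event $U'$ is the whole circle, so $U$ is the only gap, and $R_0\cos(\theta/2)=\sqrt\varepsilon$. Then $\cos\theta\leq-\rho$, so that $h(\theta)-\theta=\pi-\theta\geq\sqrt\varepsilon$. Consequently
\begin{equation}\label{eqLong}
\int_{(\pi/2,\pi]}(h(\theta)-\theta)\,d\mu\geq cq^{-2}a^2\sqrt\varepsilon=cq^{-10}a^3 .
\end{equation}

We now count short gaps. The density of $R_1+R_2$ at $x$ is
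\begin{equation*}
\int_0^x4y(x-y)e^{-y^2-(x-y)^2}dy\leq2x^2e^{-x^2/2}.
\end{equation*}
In particular, $P(U'\neq\emptyset)=P(R_1+R_2>q)\leq Kqa$. There are at most two gaps. A gap with $\theta\leq b\leq\pi/2$ arises in one of three ways.
\begin{itemize}
\item It equals $U'$. Then $q<R_1+R_2\leq q/\cos(b/2)$, which has probability at most $Kq^3ab^2$.
\item It equals $U$. Then $U'\neq\emptyset$ and $\sqrt\varepsilon<R_0\leq\sqrt\varepsilon/\cos(b/2)$, which has probability at most $Kqab^2$.
\item It joins an endpoint of $U$ to an endpoint of $U'$. Then $U'\neq\emptyset$ and these endpoints are at most $2b$ apart. Since $\varphi_0$ is uniform, this has probability at most $Kqab$.
\end{itemize}
Hence $\mu((0,b])\leq Kq^3ab$. For $\theta\leq\pi/2$ we have $0\leq h(\theta)\leq\theta$ and
\begin{equation*}
4\varepsilon\geq\cos h(\theta)-\cos\theta=2\sin\frac{\theta+h(\theta)}2\sin\frac{\theta-h(\theta)}2\geq\frac2{\pi^2}\,\theta\,(\theta-h(\theta)).
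\end{equation*}
So $\theta-h(\theta)\leq\min\{\theta,20\varepsilon/\theta\}$. Splitting the integral at the points $b_j=2^{-j}\pi/2$, we get
\begin{equation*}
\int_{(0,\pi/2]}(\theta-h(\theta))\,d\mu\leq Kq^3a\sum_{j\geq0}\min\{b_j^2,40\varepsilon\}\leq Kq^3a\,\varepsilon\log\frac1\varepsilon\leq Kq^{-11}a^3 .
\end{equation*}
Together with \eqref{eqExcess} and \eqref{eqLong}, this shows for large $q$ that
\begin{equation}\label{eqLimit}
P(\rho\notin\conv F)\geq\alpha'+cq^{-10}a^3 .
\end{equation}

It remains to construct the cones. For $i=1,2$, let $\eta_i\in\R^d$ consist of the first $d$ terms of a further independent standard normal sequence, divided by $\sqrt d$. Take $Z_i=(\xi_i,\zeta_i,\eta_i)\in\R^{3+d}$ and
\begin{equation*}
A_d:=\big\{(x,y,z):|x|\leq\sqrt\varepsilon\,|z|\ \text{ or }\ |y|\leq q|z|\big\}.
\end{equation*}
This set is closed and invariant under multiplication by real numbers. Let $\cA_d$ be the convex cone generated by $\{ww^\top:w\in A_d\}$. It is closed, being the cone over a compact convex set of matrices of trace one. As $d\to\infty$,
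\begin{equation*}
P(Z_1\otimes Z_1\notin\cA_d)\leq P(Z_1\notin A_d)\to\alpha' .
\end{equation*}

Put $F_d=\{e^{i\varphi}:Z_{u(\varphi)}\in A_d\}$. Suppose that $\Gamma_\lambda=\sum_jw_jw_j^\top$ with nonzero $w_j\in A_d$. Every $w_j$ lies in the range of $\Gamma_\lambda$, so $w_j=Z_{v_j}$ for some $v_j\in\R^2$. Almost surely $Z_1$ and $Z_2$ are linearly independent, and then $M(\rho)=\sum_jv_jv_j^\top$. Normalizing the $v_j$ shows that $\rho\in\conv F_d$.

By the strong law of large numbers, $|\eta_{u(\varphi)}|\to1$ uniformly in $\varphi$ as $d\to\infty$. So every limit of points from the sets $F_d$ lies in $F$. By Carath\'eodory's theorem and compactness, $\rho\notin\conv F$ implies $\rho\notin\conv F_d$ for all large $d$. Fatou's lemma gives
\begin{equation*}
\liminf_{d\to\infty}P(\Gamma_\lambda\notin\cA_d)\geq P(\rho\notin\conv F).
\end{equation*}

The number $\alpha'$ is continuous in $q$, and $\alpha'/a\to1$ as $q\to\infty$. For small $\alpha$, choose $q$ with $\alpha'=\alpha-\alpha^4$ and then $d$ large. Since $q^2\sim2\log(1/\alpha)$, inequality \eqref{eqLimit} shows that $\cA_d$ and $\lambda$ have the required properties. Finally, $Z_1$ can be obtained from a Brownian motion by rescaling $3+d$ disjoint increments. This induces a continuous linear map from $C([0,1]^2)$ to matrices, and we let $\cA$ be the preimage of $\cA_d$.
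\end{proof}

\begin{proof}[Proof of Theorem \ref{theoTS}] Let $\lambda$ be the eigenvalues of $C_\infty/\tau$ and take $Z=B$. Then $\Gamma_W/\tau$ is distributed as $\Gamma_\lambda$. By Slutsky's lemma and the continuous mapping theorem, $S(\Gamma_n/\hat\tau_n)$ converges weakly to $S(\Gamma_\lambda)$. For every $q'<q$, the portmanteau theorem gives
\begin{equation*}
\limsup_{n\to\infty}P\big(S(\Gamma_n/\hat\tau_n)\geq q\big)\leq P\big(S(\Gamma_\lambda)>q'\big).
\end{equation*}
Apply Theorem \ref{theoMain} to $\cA=\{S\leq q'\}$. As $q'\uparrow q$, its scalar level $P(S(B\otimes B)>q')$ decreases to $P(S(B\otimes B)\geq q)\leq\alpha$, and all three bounds follow. If $S$ is scale invariant, we may take $\hat\tau_n=\tau$ without changing the statistic.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corSN}] Part (1) follows from Theorem \ref{theoTS} and \eqref{eqD}. For (2), evaluate the ratio at $t=t_n$. The drift of $U_n$ is linear on both sides of $t_n$, so $D_{\{t_n\}}(U_n)=O_P(1)$. On the other hand,
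\begin{equation*}
\|U_n(t_n)-t_nU_n(1)\|_{\operatorname{HS}}\geq\sqrt n\,t_n(1-t_n)\|\Delta_n\|_{\operatorname{HS}}-O_P(1).
\end{equation*}
Hence $SN_n\to\infty$ in probability.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aue} A. Aue, G. Rice, O. S\"onmez (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. Ser. B} 80, 509--529.

\bibitem{cdp} W.-K. Chen, N. Dafnis, G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

\bibitem{dette} H. Dette, K. Kokot, S. Volgushev (2020). Testing relevant hypotheses in functional time series via self-normalization. \emph{J. R. Stat. Soc. Ser. B} 82, 629--660.

\bibitem{gg} S. Geisser, S.W. Greenhouse (1958). An extension of Box's results on the use of the $F$ distribution in multivariate analysis. \emph{Ann. Math. Statist.} 29, 885--891.

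\bibitem{hallman} E. Hallman (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

\bibitem{he} S. He, Z.-Q. Luo, J. Nie, S. Zhang (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. \emph{SIAM J. Optim.} 19, 503--523.

\bibitem{kirch} C. Kirch, H. Rano\v{s}ov\'a, M. Wendler (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

\bibitem{pilavakis} D. Pilavakis, E. Paparoditis, T. Sapatinas (2020). Testing equality of autocovariance operators for functional time series. \emph{J. Time Series Anal.} 41, 571--589.

\bibitem{rademacher} D. Rademacher, J.-P. Kreiss, E. Paparoditis (2026). Frequency domain bootstrap for functional time series. arXiv:2608.25765.

\bibitem{roosta} F. Roosta-Khorasani, G.J. Sz\'ekely (2015). Schur properties of convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.

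\bibitem{shaozhang} X. Shao, X. Zhang (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.

\bibitem{stw} O.Sh. Sharipov, J. Tewes, M. Wendler (2016). Sequential block bootstrap in a Hilbert space with application to change point analysis. \emph{Canad. J. Statist.} 44, 300--322.

\bibitem{sw} O.Sh. Sharipov, M. Wendler (2019). Bootstrapping covariance operators of functional time series. arXiv:1904.06721.

\bibitem{sb} G.J. Sz\'ekely, N.K. Bakirov (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.

\bibitem{srb} G.J. Sz\'ekely, M.L. Rizzo, N.K. Bakirov (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

\bibitem{yamazato} M. Yamazato (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

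\bibitem{yu} Y. Yu (2016). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. arXiv:1607.02689.

\bibitem{zhang2015} X. Zhang, X. Shao (2015). Two sample inference for the second-order property of temporally dependent functional data. \emph{Bernoulli} 21, 909--929.

\bibitem{zhang2026} Y. Zhang, X. Shao (2026). Hypothesis testing for a functional parameter via self-normalization. arXiv:2606.00887.

\end{thebibliography}

\end{document}
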